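# $O(1/k^2)$ Complexity of Two-Block Composite Convex Optimization in Non-Euclidean Norms: The Role of the UMD Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $O(1/k^2)$ bounds for accelerated block coordinate descent (ABCD) are Euclidean, and in other norms gradient methods can be much slower. We study two-block convex problems with coupling $\varphi(Au+Bv)$ in an arbitrary finite-dimensional norm, given a bound $R$ on $\|Bv^*\|$. Let $\beta_k$ be the norm of the alternating transform on martingales of length $2k$; it increases to the UMD constant of the norm. Using convex block subproblems with non-quadratic proximal terms, $k$ sweeps give error $O(\beta_k^2LR^2/k^2)$ for $L$-smooth $\varphi$ and $O(\beta_kGR/k)$ for $G$-Lipschitz $\varphi$. The smooth rate is dimension-free in $\ell_r$, $1<r<\infty$, and loses only a squared logarithm in the maximum and spectral norms. Conversely, on $\ell_r$-sums of sufficiently many copies of the space, no randomized method exchanging messages of subexponential length improves the Lipschitz bound by more than an absolute factor. The smooth bound is optimal in the same sense, up to the smoothness constant of the squared norm. The subproblems are explicit for $\ell_r$ and $\ell_\infty$; for general norms we bound the number of sweeps, not the work per sweep.

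**Keywords:** ABCD algorithm; non-Euclidean acceleration; UMD space; inexact solution; complexity analysis

**MSC:** 90C25; 65K05; 46B09; 68Q11

## 1. Introduction

Many problems in imaging, statistics and entropy maximization consist of two nonsmooth blocks joined by one coupling term:

$$\min_{w=(u,v)\in\mathbb U\times\mathbb V}\ \theta(w)=\varphi(Au+Bv)+p(u)+q(v).\tag{1}$$

Here $\mathbb U,\mathbb V$ are finite-dimensional, $A,B$ are linear maps into an $n$-dimensional real normed space $X\neq\{0\}$, $\varphi:X\to\mathbb R$ is convex, and $p,q$ are proper closed convex functions. Every finite convex coupling has this form, with $X=\mathbb U\times\mathbb V$. We call $\varphi$ *$L$-smooth* if $\|\nabla\varphi(z)-\nabla\varphi(z')\|_*\le L\|z-z'\|$.

Throughout, (1) has a solution $(u^*,v^*)$ with value $\theta^*$, and a number $R>0$ with $\|Bv^*\|\le R$ is known. Put $z^*=Au^*+Bv^*$. Since $\varphi$ is finite, there is a multiplier $y^*\in X^*$ with

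$$y^*\in\partial\varphi(z^*),\qquad -A^*y^*\in\partial p(u^*),\qquad -B^*y^*\in\partial q(v^*).\tag{2}$$

ABCD minimizes over the two blocks in turn and then extrapolates. Chambolle and Pock [1] and Cui, Sun and Toh [2] proved its $O(1/k^2)$ complexity. Chen, Chen and Song [3] added the two-point selection rule of [4], obtaining the monotone and inexact monotone variants MABCD and iMABCD.

These bounds measure distance in a Euclidean seminorm, where proximal gradient methods already attain the same order. Many couplings are adapted to other norms. For example, $\log\sum_i e^{z_i}$ is $1$-smooth in $\ell_\infty^n$, and passing to the Euclidean norm can cost a factor $n$. Plain alternating minimization gives $O(1/k)$ in any norm [5]. Gradient steps cannot restore acceleration: on the ball of $\ell_r^n$, with $2\le r\le\infty$ and $k\le n$, every deterministic first-order method has worst-case error at least of order $LR^2/(\min\{r,\log n\}\,k^{1+2/r})$ [6]. This raises the question of what the ability to solve whole block subproblems is worth in a general norm.

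Several lines of work come close to this question. Rates of mirror descent are governed by martingale type [7]. Sherman's area convexity [8] bypasses the resulting $\ell_\infty$ barrier for bilinear games by coupling primal and dual variables in the regularizer, and it extends to entropy-regularized and box–spectraplex games [9,10]. Burkholder functions and unconditionality of martingale differences (UMD) were used for adaptive online learning in [11]. For Euclidean distributed problems, Arjevani and Shamir [12] proved round lower bounds under a span assumption and asked for bounds without it. We know of no earlier result that determines the two-block rate for general norms.

Our answer involves one geometric quantity. Fix $1<r<\infty$, with conjugate exponent $r'$. Let $\beta_k=\beta_k(X)$ be the least constant such that

$$\Big\|\sum_{t=1}^{2k}(-1)^td_t\Big\|_{L^r(X)}\le\beta_k\Big\|\sum_{t=1}^{2k}d_t\Big\|_{L^r(X)}\tag{3}$$

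for all mean-zero $X$-valued martingale difference sequences on finite probability spaces. Inserting zero differences produces any sign pattern, so $1\le\beta_1\le\beta_2\le\cdots$ increases to the $L^r$ UMD constant of $X$; see [13, Section 4.2]. By Fubini's theorem, the $\ell_r$-sum $\ell_r^N(X)$ of $N$ copies of $X$ has the same constants $\beta_k$.

A *sweep* is one subproblem for each block. We prove that $k$ sweeps suffice for error

$$O(\beta_kGR/k)\quad\text{if $\varphi$ is $G$-Lipschitz},\qquad O(\beta_k^2LR^2/k^2)\quad\text{if $\varphi$ is $L$-smooth}.$$

For $\ell_r$ with $r>2$, this replaces $k^{-1-2/r}$ by $k^{-2}$. There is no conflict with [6], because our subproblems change their proximal term at each step and are not gradient queries.

We then prove lower bounds on $\ell_r^N(X)$, for large $N$, against arbitrary block solvers whose messages have length subexponential in $N$. They match the first bound up to an absolute factor, and the second up to the smoothness constant of the squared norm.

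Section 2 develops the monotone method, and Section 3 allows inexact subproblems and rounded messages. Section 4 proves the lower bounds and a characterization of UMD spaces. Section 5 treats concrete norms, and Section 6 concludes.

### Notation Overview

Table 1 collects the recurring symbols.

**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $Q(x,y)=\langle y,x\rangle$ | Duality pairing on $X\times X^*$ |
| $\mathcal Z$ | Product of the closed unit balls of $X$ and $X^*$ |
| $\sigma_t=(-1)^{t+1}$ | $+1$ for a $u$-step, $-1$ for a $v$-step |
| $\psi_t,\ W_t$ | Potentials and their scaled conjugates |
| $(s_t,\pi_t)\in X\times X^*$ | State passed between the blocks |
| $\hat y,\ G,\ K$ | Dual center, dual radius and number of sweeps in a stage |

## 2. Monotone ABCD in a General Norm

Mirror descent needs a strongly convex function of small range on the unit ball. We need less: a sequence of convex functions that can absorb the pairing $Q$ with alternating signs.

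**Assumption 1.** *For the given $K\ge1$ and some $b\ge1$, there are proper closed convex functions $\psi_0,\dots,\psi_{2K}$ on $X\times X^*$, with finite conjugates, such that*

$$\psi_{t-1}\le\psi_t-\sigma_tQ\quad(1\le t\le2K),\qquad\psi_0\ge0,\qquad\psi_{2K}\le b\ \text{ on }\mathcal Z.\tag{4}$$

Such potentials always exist. The construction is an instance of the Bellman function method [14,15].

**Lemma 1.** *Assumption 1 holds with $b=\beta_K$ and with every $\psi_t$ equal to $+\infty$ outside $\mathcal Z$.*

**Proof.** On $\mathcal Z$, set $\chi_{2K}=\beta_K$ and

$$\chi_{t-1}(z)=\inf\ \mathbb E\,[\chi_t(Z)-\sigma_tQ(Z)],$$

where $Z$ ranges over finitely valued random points of $\mathcal Z$ with mean $z$. Each $\chi_t$ is bounded, convex and even, and $\chi_{t-1}\le\chi_t-\sigma_tQ$. Unrolling the recursion gives

$$\chi_0(0)=\beta_K+\inf\ \mathbb E\sum_{t=1}^{2K}(-1)^t\langle Y_t,X_t\rangle,$$

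over finitely valued martingales $(X_t,Y_t)$ in $\mathcal Z$ starting at $0$. Let $d_t=X_t-X_{t-1}$. Since $\mathbb E\langle Y_t,X_t\rangle=\mathbb E\langle Y_{2K},X_t\rangle$, the expectation equals

$$\mathbb E\Big\langle Y_{2K},\sum_{t\text{ even}}d_t\Big\rangle=\tfrac12\,\mathbb E\Big\langle Y_{2K},\,X_{2K}+\sum_t(-1)^td_t\Big\rangle\ge-\frac{1+\beta_K}2\ge-\beta_K.$$

Thus $\chi_0(0)\ge0$, and $\chi_0\ge0$ because $\chi_0$ is even and convex. Extend $\chi_t$ by $+\infty$ and let $\psi_t$ be its lower semicontinuous hull. This preserves (4), since $Q$ is continuous. The conjugates are finite because $\mathcal Z$ is bounded. $\square$

For $G>0$, define

$$W_t(s,\pi)=\sup_{x,y}\{G\langle y,s\rangle-R\langle\pi,x\rangle-RG\,\psi_t(x,y)\},\qquad |(s,\pi)|=G\|s\|+R\|\pi\|_*.$$

Condition (4) implies $\psi_t\le b+1$ on $\mathcal Z$ for all $t$. Hence

$$W_0(0,0)\le0,\qquad W_{2K}\ge|\cdot|-bRG,\qquad W_t\ge|\cdot|-(b+1)RG.\tag{5}$$

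The next lemma is the key step. It says that either block can pass from $W_{t-1}$ to $W_t$ at no cost, whatever its data. Its use of Fenchel duality is related to [16].

**Lemma 2.** *Under Assumption 1, for every proper convex $F$ on $X$ and every $(s,\pi)$,*

$$\inf_{x'\in X,\ \xi\in X^*}\{F(x')+F^*(\xi)+W_t(s+\sigma_tx',\pi+\xi)\}\le W_{t-1}(s,\pi).$$

**Proof.** Let $\mu<+\infty$ be the infimum, which we may assume finite. As $W_t$ is finite and convex, the sandwich theorem lets us replace it by an affine minorant without lowering the infimum. Since $\psi_t$ is closed and convex, this minorant lies below one of the affine functions defining $W_t$. So there is $(x,y)$ such that, for all $x'$ and $\xi$,

$$\mu\le F(x')+F^*(\xi)+G\langle y,s+\sigma_tx'\rangle-R\langle\pi+\xi,x\rangle-RG\,\psi_t(x,y).$$

Minimizing over $x'$ and $\xi$ gives

$$\mu\le G\langle y,s\rangle-R\langle\pi,x\rangle-RG\,\psi_t(x,y)-F^*(-\sigma_tGy)-F^{**}(Rx).$$

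By the Fenchel–Young inequality, the last two terms together are at most $\sigma_tRG\,Q(x,y)$. The claim follows from $\psi_t-\sigma_tQ\ge\psi_{t-1}$. $\square$

Given a center $\hat y\in X^*$, define the block objectives and their conjugates by

$$f(u,x)=p(u)+\varphi(Au+x)-\langle\hat y,x\rangle,\qquad g(v)=q(v)+\langle\hat y,Bv\rangle,$$

$$f^*(\xi)=\sup_{u,x}\{\langle\xi,x\rangle-f(u,x)\},\qquad g^*(\xi)=\sup_v\{\langle\xi,Bv\rangle-g(v)\}.$$

The variable $x$ is the first block's copy of $Bv$. With $x^*=Bv^*$, condition (2) gives

$$f(u,x)\ge f(u^*,x^*)+\langle y^*-\hat y,x-x^*\rangle,\qquad g(v)\ge g(v^*)-\langle y^*-\hat y,Bv-x^*\rangle.\tag{6}$$

---

**Algorithm 1** Stage$(\hat y,G,K)$

1. Set $(s_0,\pi_0)=(0,0)$. For $t=1,\dots,2K$, perform Steps 2 and 3.
2. For odd $t$, choose $(u_t,x_t,\xi_t)$ and put $c_t=f(u_t,x_t)+f^*(\xi_t)$. For even $t$, choose $(v_t,\xi_t)$ and put $x_t=Bv_t$, $c_t=g(v_t)+g^*(\xi_t)$. The choice must satisfy
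$$c_t+W_t(s_{t-1}+\sigma_tx_t,\ \pi_{t-1}+\xi_t)\le W_{t-1}(s_{t-1},\pi_{t-1}).\tag{7}$$
3. Set $(s_t,\pi_t)=(s_{t-1}+\sigma_tx_t,\ \pi_{t-1}+\xi_t)$.
4. Let $\bar u,\bar x$ be the averages over odd $t$, and $\bar v$ the average over even $t$. Return $\bar w=(\bar u,\bar v)$ and $\bar z=A\bar u+\bar x$.

---

The left side of (7) is convex and involves only one of $p$ and $q$. By (6), the functions $\inf_uf(u,x)$ and $\inf\{g(v):Bv=x\}$ are proper. Lemma 2 therefore shows that any minimizer of the left side satisfies (7). In this section we assume that (7) can be met; Section 3 removes this attainment assumption. The stage plays the role that Peaceman–Rachford splitting [17] has in Hilbert space.

**Lemma 3.** *Under Assumption 1, put $\zeta=B\bar v-\bar x$, so that $A\bar u+B\bar v=\bar z+\zeta$. Then, with $\eta=bRG/K$,*

$$p(\bar u)+q(\bar v)+\varphi(\bar z)+\langle\hat y,\zeta\rangle+G\|\zeta\|\le\theta^*+\eta.\tag{8}$$

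**Proof.** Summing (7) and using (5), we obtain

$$\sum_tc_t+G\|s_{2K}\|+R\|\pi_{2K}\|_*\le bRG.\tag{9}$$

Bound $f^*$ and $g^*$ below by evaluating their suprema at $(u^*,x^*)$ and $v^*$. Since $f(u^*,x^*)+g(v^*)=\theta^*$, convexity yields

$$\sum_tc_t\ge K\,[f(\bar u,\bar x)+g(\bar v)-\theta^*]+\langle\pi_{2K},x^*\rangle.$$

Insert this into (9), and use $\|x^*\|\le R$ and $s_{2K}=-K\zeta$. $\square$

For smooth $\varphi$, a stage also improves the estimate of $y^*$.

**Lemma 4.** *Let $\varphi$ be $L$-smooth.*

*(a) If $\|\hat y-y^*\|_*\le G/2$ and (8) holds with $\eta\le G^2/(32L)$, then*

$$\theta(\bar w)-\theta^*\le\eta,\qquad\|\nabla\varphi(\bar z)-y^*\|_*\le\sqrt{2L\eta}.$$

*(b) If $u^0$ minimizes $p(u)+\varphi(Au)$ to within $LR^2$, then $\|\nabla\varphi(Au^0)-y^*\|_*\le2LR$.*

**Proof.** Write $D(z)=\varphi(z)-\varphi(z^*)-\langle y^*,z-z^*\rangle$. In any norm, smoothness and convexity imply

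$$\frac1{2L}\|\nabla\varphi(z)-y^*\|_*^2\le D(z)\le\frac L2\|z-z^*\|^2.$$

(a) Let $\Lambda=p(\bar u)+q(\bar v)+\varphi(\bar z)+\langle y^*,\zeta\rangle-\theta^*$. By (2), $\Lambda\ge D(\bar z)\ge0$. By (8), $\Lambda+\frac G2\|\zeta\|\le\eta$. Hence $\|\nabla\varphi(\bar z)-y^*\|_*\le\sqrt{2L\eta}\le G/4$ and $\|\zeta\|\le G/(16L)$. It follows that

$$\theta(\bar w)-\theta^*\le\Lambda+\langle\nabla\varphi(\bar z)-y^*,\zeta\rangle+\frac L2\|\zeta\|^2\le\Lambda+\Big(\frac G4+\frac G{32}\Big)\|\zeta\|\le\eta.$$

(b) By (2) and comparison of $u^0$ with $u^*$,

$$D(Au^0)\le\varphi(Au^0)+p(u^0)-p(u^*)-\varphi(z^*)+\langle y^*,Bv^*\rangle\le LR^2+D(Au^*)\le\tfrac32LR^2.$$

The lower bound on $D$ gives the claim. $\square$

We now restart with a shrinking dual radius, a standard device for strongly concave saddle problems [18], and apply the selection rule of [3,4].

---

**Algorithm 2** Monotone accelerated method for $L$-smooth $\varphi$

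1. Choose $\hat y^0$ with $\|\hat y^0-y^*\|_*\le2LR$, for instance by Lemma 4(b).
2. For $j=0,1,\dots$, run Stage$(\hat y^j,G_j,2^j)$ with $G_j=32\,bLR\,2^{-j}$, obtaining $(\bar w^j,\bar z^j)$. Set $\hat y^{j+1}=\nabla\varphi(\bar z^j)$.
3. After each stage, keep the better of $\bar w^j$ and the previously kept point. Let $\tilde w^k$ be the point kept after $k$ sweeps.

---

**Theorem 1.** *Let $k\ge1$. Suppose that Assumption 1 holds with the same $b$ for all $K\le k$, and that each test (7) is met. By Lemma 1, one may take $b=\beta_k$.*

*(a) If $\varphi$ is $G$-Lipschitz, then Stage$(0,G,k)$ returns $\bar w$ with $\theta(\bar w)-\theta^*\le bGR/k$.*

*(b) If $\varphi$ is $L$-smooth, then the kept values in Algorithm 2 are nonincreasing, and*

$$\theta(\tilde w^k)-\theta^*\le\frac{512\,b^2LR^2}{(k+2)^2}.$$

**Proof.** Part (a) follows from (8) and $\varphi(\bar z+\zeta)\le\varphi(\bar z)+G\|\zeta\|$.

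In (b), stage $j$ satisfies (8) with $\eta_j=G_j^2/(32L)=32b^2LR^24^{-j}$. Initially $\|\hat y^0-y^*\|_*\le G_0/2$. If $\|\hat y^j-y^*\|_*\le G_j/2$, then Lemma 4(a) gives $\theta(\bar w^j)-\theta^*\le\eta_j$ and $\|\hat y^{j+1}-y^*\|_*\le G_j/4=G_{j+1}/2$. Both estimates thus hold at every stage. If $j$ is the last stage completed within $k$ sweeps, then $k\le2^{j+2}-2$, so $4^{-j}\le16/(k+2)^2$. $\square$

If $b$ is taken to be the UMD constant of $X$, Algorithm 2 does not need to know $k$.

## 3. Inexact Monotone ABCD

We now allow errors both in the subproblems and in the state exchanged by the blocks. This also places the method in the model for which we prove lower bounds.

A *$k$-sweep protocol with $m$-bit messages* has two parties. One knows $(A,p)$ and the other knows $(B,q)$. Both know $\varphi$ and the parameters, may share randomness, and have unlimited computing power. They exchange $2k$ alternating messages of $m$ bits each. The first party then outputs $\hat u$ and the second outputs $\hat v$.

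---

**Algorithm 3** Inexact Stage$(\hat y,G,K)$

Run Algorithm 1 with the potentials of Lemma 1 and a number $b\ge\beta_K$. Put $\varepsilon=bRG/(6K)$ and make two changes.

1. Allow (7) to be violated by at most $\varepsilon$.
2. In Step 3, accept any $(s_t,\pi_t)$ within distance $\varepsilon$ of $(s_{t-1}+\sigma_tx_t,\pi_{t-1}+\xi_t)$ in the norm $|\cdot|$.

---

By Lemma 2, these steps can always be carried out.

**Lemma 5.** *Algorithm 3 satisfies (8) with $\eta=2bRG/K$. If $\|Bv^*\|\le R/2$ and $\|\hat y-y^*\|_*\le G/2$, all states can be chosen from a fixed set of at most $(85K)^{2n}$ points.*

**Proof.** Let $S_t=\sum_{i\le t}\sigma_ix_i$ and $\Pi_t=\sum_{i\le t}\xi_i$. The pair $(S_t,\Pi_t)$ is within $t\varepsilon$ of the state. Since $\operatorname{dom}\psi_t\subset\mathcal Z$, each $W_t$ is $1$-Lipschitz for $|\cdot|$. Consequently,

$$\sum_{i\le t}c_i+W_t(S_t,\Pi_t)\le3t\varepsilon\le bRG.\tag{10}$$

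For $t=2K$ this gives (9) for the exact sums, with $2b$ in place of $b$. The proof of Lemma 3 then gives (8).

For the second claim, (6) implies $c_i\ge\langle\xi_i,x^*\rangle+\sigma_i\langle y^*-\hat y,x_i-x^*\rangle$. Therefore

$$\sum_{i\le t}c_i\ge-\tfrac12|(S_t,\Pi_t)|-\tfrac14RG.$$

Together with (5) and (10), this yields $|(S_t,\Pi_t)|\le(4b+\frac52)RG$. The point to be rounded is within $2K\varepsilon=bRG/3$ of $(S_t,\Pi_t)$, so its norm is at most $7bRG=42K\varepsilon$. By the volume bound, this ball has an $\varepsilon$-net of at most $(1+84K)^{2n}$ points. $\square$

**Theorem 2.** *For every $X$ and $k\ge1$, there are deterministic $k$-sweep protocols with $\lceil2n\log_2(300k)\rceil$-bit messages and the following guarantees.*

*(a) If $\varphi$ is $G$-Lipschitz, then $\theta(\hat u,\hat v)-\theta^*\le8\beta_kGR/k$.*

*(b) If $\varphi$ is $L$-smooth and both parties know $\hat y^0$ with $\|\hat y^0-y^*\|_*\le2LR$, then*

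$$\theta(\hat u,\hat v)-\theta^*\le\frac{2^{15}\beta_k^2LR^2}{(k+2)^2}.$$

**Proof.** Take $b=\beta_k$ and use the radius $R'=2R$ throughout. For (a), run Algorithm 3 with arguments $(0,2G,k)$. Lemma 5 applies because $\|y^*\|_*\le G$, and (8) gives the bound.

For (b), run inexact stages of length $2^j$ with $G_j=256\,bLR'\,2^{-j}$. Then $\eta_j=G_j^2/(128L)$. If $\|\hat y^j-y^*\|_*\le G_j/2$, Lemma 4(a) gives error at most $\eta_j$ and $\|\nabla\varphi(\bar z^j)-y^*\|_*\le G_j/8$.

The first party knows $\nabla\varphi(\bar z^j)$, which lies within $5G_j/8$ of $\hat y^j$. It rounds this vector to accuracy $G_j/8$, using a net of at most $11^n$ points, and appends the result $\hat y^{j+1}$ to its next message. Then $\|\hat y^{j+1}-y^*\|_*\le G_{j+1}/2$, which closes the induction.

The parties output the last completed stage, whose error is at most $512b^2LR'^2\cdot16/(k+2)^2$. Each message takes at most $11^n(85k)^{2n}\le(300k)^{2n}$ values. $\square$

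When objective values are available, the selection rule of Algorithm 2 makes the inexact method monotone with the same error bound.

## 4. Lower Complexity Bounds

We now show that $\beta_k$ cannot be avoided. The idea is to turn a nearly extremal martingale in (3) into a tree of vectors whose pairings record the parity of the depth at which two paths separate.

Fix $X$, $r$ and $k$, and put $H=2k+3$. For distinct leaves $\lambda,\lambda'$ of a complete $J$-ary tree of depth $H$, let $j(\lambda,\lambda')\in\{0,\dots,H-1\}$ be the depth of their last common ancestor.

**Lemma 6.** *There are $c>0$ and $\rho_0,\dots,\rho_{H-1}\in[-1,1]$ with*

$$\rho_j-\rho_{j-1}=(-1)^j\delta,\qquad\delta\ge\frac{4\beta_k}{25k},$$

*such that the following holds for all large $N$ and $J=\lceil e^{2cN}\rceil$. Each leaf $\lambda$ can be assigned vectors $x_\lambda\in\ell_r^N(X)$ and $y_\lambda\in\ell_{r'}^N(X^*)$, of norm at most $2$, with*

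$$|\langle y_\lambda,x_{\lambda'}\rangle-\rho_{j(\lambda,\lambda')}|\le\delta/8\qquad(\lambda\ne\lambda').$$

**Proof.** By (3) and duality, there are a finite probability space, martingale differences $d_1,\dots,d_{2k}$ with filtration $(\mathcal F_t)$ and sum $M$, and an $X^*$-valued random vector $Y$ such that

$$\|M\|_{L^r}=\|Y\|_{L^{r'}}=1,\qquad\beta':=\sum_t(-1)^t\,\mathbb E\langle Y,d_t\rangle\ge\tfrac45\beta_k.$$

Let $\mathcal F_t$ be trivial for $t\le0$ and equal to $\mathcal F_{2k}$ for $t\ge2k$. Set $d_t=0$ outside $1\le t\le2k$.

To equalize the steps, introduce an independent shift $T$, uniform on the $4k+1$ integers from $-2k-1$ to $2k-1$. Let $\mathcal G_j$ reveal $T$ and the atom of $\mathcal F_{j+T}$. Define

$$\tilde Y=(-1)^TY,\qquad\rho_j=\mathbb E\big\langle\mathbb E[\tilde Y\mid\mathcal G_j],\,\mathbb E[M\mid\mathcal G_j]\big\rangle.$$

Hölder's inequality gives $|\rho_j|\le1$. For $1\le j\le H-1$, the index $j+T$ takes each value in $\{1,\dots,2k\}$ with probability $1/(4k+1)$. Hence

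$$\rho_j-\rho_{j-1}=\mathbb E\big[(-1)^T\langle Y,d_{j+T}\rangle\big]=(-1)^j\frac{\beta'}{4k+1},$$

and $\delta=\beta'/(4k+1)$ satisfies the stated bound.

Label the tree at random. The root receives an atom of $\mathcal G_0$, drawn according to its probability. Each node of depth $1\le j<H$ receives an atom of $\mathcal G_j$, and each leaf a full outcome, drawn independently from the conditional law given the parent's label. Each leaf then carries a copy $(M_\lambda,\tilde Y_\lambda)$ of $(M,\tilde Y)$. By conditional independence, $\mathbb E\langle\tilde Y_\lambda,M_{\lambda'}\rangle=\rho_{j(\lambda,\lambda')}$ for $\lambda\neq\lambda'$.

Take $N$ independent labelings and set

$$x_\lambda=N^{-1/r}(M_\lambda^i)_{i\le N},\qquad y_\lambda=N^{-1/r'}(\tilde Y_\lambda^i)_{i\le N}.$$

The quantities $\|x_\lambda\|^r$, $\|y_\lambda\|_*^{r'}$ and $\langle y_\lambda,x_{\lambda'}\rangle$ are averages of $N$ independent bounded variables. By Hoeffding's inequality, each required estimate fails with probability at most $2e^{-c_1N}$, where $c_1>0$ does not depend on $N$ or $J$. There are at most $3J^{2H}$ estimates. With $c=c_1/(8H)$ and $N$ large, they hold simultaneously with positive probability. $\square$

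Next, give every internal node an independent uniform pointer to one of its children. One party knows the pointers at even depths, and the other knows those at odd depths. Following the pointers from the root leads to a leaf $\lambda^*$. The next lemma is the standard round-elimination bound [19,20], whose proof we include.

**Lemma 7.** *Suppose the parties exchange $\ell<H$ alternating $m$-bit messages, starting with the party that does not own the root. If the party whose turn is next names a leaf, it names $\lambda^*$ with probability at most $1/J+\ell\sqrt{m/J}$.*

**Proof.** We use induction on $\ell$, for all depths at once. By averaging, we may assume the protocol is deterministic. For $\ell=0$, the guess is independent of the root pointer, which gives the bound.

Let $\ell\ge1$. The first speaker holds independent inputs $a_1,\dots,a_J$, one for each subtree of the root, and sends a message $Z$. The root pointer $I$ is independent of these. Independence of the $a_i$ bounds the mutual information $\mathrm I(a_I;Z\mid I)$ by $m/J$. By Pinsker's inequality, the law of $(I,Z,a_I)$ is within $\sqrt{m/J}$, in total variation, of the product of its marginals.

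Given an instance of depth $H-1$, sample $I$ and $Z$ publicly and independently, and place the instance in subtree $I$. The former first speaker samples its remaining inputs conditionally on $(I,Z,a_I)$, choosing them arbitrarily if this triple is impossible. The other party samples its remaining inputs independently. They then continue from the second message. This protocol has $\ell-1$ messages and starts with the party that does not own the new root. Its success probability is lower by at most $\sqrt{m/J}$. $\square$

**Theorem 3.** *For every $X$, $1<r<\infty$ and $k\ge1$, there are $c>0$ and $N_0$, depending on these data, with the following property. Let $N\ge N_0$ and consider (1) on $\ell_r^N(X)$. For each coupling below and every randomized $k$-sweep protocol with messages of at most $e^{cN}$ bits, the stated bound holds on some instance with $\|Bv^*\|\le R$ and $y^*=0$.*

*(a) For $\varphi=G\|\cdot\|$,*

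$$\mathbb E\,\theta(\hat u,\hat v)-\theta^*\ge\frac{\beta_kGR}{50k}.$$

*(b) If $\frac12\|\cdot\|^2$ is $S$-smooth on $\ell_r^N(X)$, then for the $L$-smooth coupling $\varphi=\frac L{2S}\|\cdot\|^2$,*

$$\mathbb E\,\theta(\hat u,\hat v)-\theta^*\ge\frac{\beta_k^2LR^2}{5000\,S\,k^2}.$$

**Proof.** By scaling, assume $R=2$. Take the vectors of Lemma 6 and random pointers, with party 1 owning the even depths. Let $\mathcal L_i$ be the set of leaves whose paths follow the pointer at every node owned by party $i$, and put

$$C_i=\operatorname{conv}\{x_\lambda:\lambda\in\mathcal L_i\}.$$

Let $A=I$ and $B=-I$, and let $p,q$ be the indicator functions of $C_1,C_2$. Each party's data depend only on its own pointers. Since $x_{\lambda^*}\in C_1\cap C_2$, we have $\theta^*=0$, $\|Bv^*\|\le2$ and $y^*=0$.

We may assume that the outputs are feasible almost surely, since otherwise some instance has infinite expected error. Each party can then compute convex weights with

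$$\hat u=\sum_{\lambda\in\mathcal L_1}\alpha_\lambda x_\lambda,\qquad\hat v=\sum_{\lambda\in\mathcal L_2}\alpha'_\lambda x_\lambda,$$

and can guess $\lambda^*$ by sampling from its weights. After adding at most one dummy message at each end, Lemma 7 applies with $\ell\le2k+2<H$. As $m\le\sqrt J$, for large $N$ we obtain

$$\max\{\mathbb E\alpha_{\lambda^*},\ \mathbb E\alpha'_{\lambda^*}\}\le J^{-1}+(2k+2)J^{-1/4}\le\delta/40.$$

A leaf of $\mathcal L_1$ other than $\lambda^*$ can leave the true path only at a node owned by party 2, hence at odd depth. Similarly, a leaf of $\mathcal L_2$ can leave it only at even depth. By Lemma 6, $\rho_j=\rho_0$ for even $j$ and $\rho_j=\rho_0-\delta$ for odd $j$. Also $|\langle y_{\lambda^*},x_{\lambda^*}\rangle-\rho_j|\le5$. Therefore

$$2\|\hat u-\hat v\|\ge\langle y_{\lambda^*},\hat v-\hat u\rangle\ge\delta-\frac\delta4-5(\alpha_{\lambda^*}+\alpha'_{\lambda^*}).$$

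Taking expectations gives $\mathbb E\|\hat u-\hat v\|\ge\delta/4\ge\beta_kR/(50k)$. The same inequality holds for at least one fixed choice of pointers. This proves (a), and Jensen's inequality gives (b). $\square$

Since $\ell_r^N(X)$ has the same $\beta_k$ as $X$, Theorems 2 and 3 determine the Lipschitz minimax error on this space within a factor $400$. This holds for large $N$ and every message length between that of Theorem 2 and $e^{cN}$.

Recall that a Banach space is UMD if the UMD constants of its finite-dimensional subspaces are bounded.

**Corollary 1.** *Let $E$ be a real Banach space. Consider (1) on the finite-dimensional subspaces of $\ell_2(E)$, and $k$-sweep protocols with $O(n\log(k+1))$-bit messages. With all implied constants depending only on $E$, the following are equivalent.*

*(a) $E$ is UMD.*

*(b) Expected error $O(GR/k)$ is attainable for all $G$-Lipschitz couplings.*

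*If $\frac12\|\cdot\|_E^2$ has a Lipschitz gradient, these are also equivalent to:*

*(c) Expected error $O(LR^2/k^2)$ is attainable for all $L$-smooth couplings, on instances with $\|y^*\|_*\le LR$.*

**Proof.** Take $r=2$. The spaces $E$ and $\ell_2(E)$ have the same UMD constant, so (a) implies (b) and (c) by Theorem 2. Conversely, apply Theorem 3 to each finite-dimensional $X\subset E$ and each $k$. For large $N$, the permitted messages are shorter than $e^{cN}$ bits. Smoothness of the squared norm passes to $\ell_2$-sums with the same constant. Hence either (b) or (c) bounds $\beta_k(X)$ uniformly in $X$ and $k$. $\square$

## 5. Examples

### 5.1. The Spaces $\ell_r^n$ and $\ell_\infty^n$

In these spaces the potentials can be written down, and no conjugates need to be computed. We use the Nazarov–Treil function [15] in the form given in [21]. For $r\ge2$, let $\gamma=r'(r'-1)/8$ and define, for real $x,y$,

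$$\Psi(x,y)=\frac{|x|^r+|y|^{r'}}\gamma+\begin{cases}x^2|y|^{2-r'},&|x|^r\le|y|^{r'},\\[2pt]\frac2r|x|^r+\big(\frac2{r'}-1\big)|y|^{r'},&\text{otherwise.}\end{cases}$$

**Theorem 4.** *Assumption 1 holds for every $K$ with $b=16\max\{r,r'\}$ in $\ell_r^n$, $1<r<\infty$, and with $b=16e\max\{2,\ln n\}$ in $\ell_\infty^n$. For these potentials, (7) is met by any solution of*

$$\min_{u,x}\Big\{f(u,x)+\sum_i\omega_i(x_i)\Big\}\qquad\text{or}\qquad\min_v\Big\{g(v)+\sum_i\omega_i((Bv)_i)\Big\},\tag{11}$$

*with $\xi_i=-\omega_i'(x_i)$, where $x=Bv$ in the second problem. The $\omega_i$ are the convex functions of one variable defined in (12).*

**Proof.** First let $r\ge2$. The function $\Psi$ is $C^1$, because its two branches touch at the equality case of Young's inequality. Where $|x|^r<|y|^{r'}$, put $\tau=|y|^{2-r'}$. Since $|x|\le|y|^{r'-1}$ there, the second derivative in direction $(a_1,a_2)$ is at least

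$$2\tau a_1^2-4|a_1a_2|+7a_2^2/\tau\ge2|a_1a_2|.$$

Where $|x|^r>|y|^{r'}>0$, we have $|x|^{r-2}|y|^{r'-2}\ge1$, so it is at least $2\sqrt{rr'}\,|a_1a_2|/\gamma\ge2|a_1a_2|$. A generic line meets the remaining set in finitely many points. By continuity, both functions $\Psi(x,y)\pm xy$ are convex.

Set $\psi_t=\sum_i\Psi(x_i,y_i)$ for even $t$, and add $Q$ for odd $t$. These functions are convex and superlinear, and $\psi_t=\psi_{t-1}+\sigma_tQ$. Young's inequality gives $\psi_{2K}\le2/\gamma+1\le16r$ on $\mathcal Z$. For $r<2$, exchange the roles of $x$ and $y$. For $\ell_\infty^n$, take $r=\max\{2,\ln n\}$ and use $e\Psi(x/e,y)$, noting that $\|x\|_r\le e\|x\|_\infty$ and $\|y\|_{r'}\le\|y\|_1$.

To construct (11), let $P_t(x,y)$ be the scalar summand of $RG\,\psi_t(x/R,y/G)$, and let $(s,\pi)$ be the current state. The function $P_{t-1}$ is strictly convex and superlinear in its second argument. Thus the equations

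$$\partial_2P_{t-1}(a,\kappa_i(a))=s_i,\qquad\omega_i'(a)=\pi_i+\partial_1P_t(a,\kappa_i(a))\tag{12}$$

define continuous functions $\kappa_i$ and $\omega_i'$. For two points on the curve $z=(a,\kappa_i(a))$, the differences satisfy

$$\Delta a\,\Delta\omega_i'=\tfrac12\langle\Delta z,\Delta\nabla(P_{t-1}+P_t)\rangle\ge0,$$

so $\omega_i$ is convex.

At a solution of (11), optimality gives $c_t=\langle\xi,x\rangle$. Put $y_i=\kappa_i(x_i)$. By (12), $\nabla P_t(x_i,y_i)=(-\pi_i-\xi_i,\ s_i+\sigma_tx_i)$. Hence $(x/R,y/G)$ attains the supremum defining $W_t(s+\sigma_tx,\pi+\xi)$, and

$$c_t+W_t(s+\sigma_tx,\pi+\xi)=\langle y,s\rangle-\langle\pi,x\rangle-\sum_iP_{t-1}(x_i,y_i)\le W_{t-1}(s,\pi).\qquad\square$$

When the problems (11) have solutions, Algorithm 2 therefore has error $O(r^2LR^2/k^2)$ in $\ell_r^n$ for $r\ge2$. In $\ell_\infty^n$ its error is $O(LR^2\log^2(n+1)/k^2)$. The latter case covers $\varphi(z)=\log\sum_ie^{z_i}$, the coupling in the dual of entropy maximization over the intersection of two convex sets.

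Burkholder proved that the $L^r$ UMD constant of $\mathbb R$ is $\max\{r,r'\}-1$ [14]. By Theorem 3(a) with $X=\mathbb R$, the order of $b$ in $\ell_r^n$ is optimal for large $k$ and $n$.

### 5.2. The Spectral Norm

For $r\ge2$, the $L^r$ UMD constant of the Schatten $r$-class is at most $Cr$, with $C$ absolute [22]. On $d\times d$ matrices, the spectral norm is within a factor $e$ of the Schatten norm with $r=\max\{2,\ln d\}$. Theorem 2(b), started from the center of Lemma 4(b), thus gives

$$\theta(\hat u,\hat v)-\theta^*=O\big(LR^2\log^2(d+1)/k^2\big)$$

for every coupling that is $L$-smooth in the spectral norm. One example is $\log\operatorname{tr}e^Z$ on symmetric matrices, which is $1$-smooth [23]. Passing to the Frobenius norm can cost a factor $d$ instead. Here the potentials come from Lemma 1, and we have no closed formula for them.

## 6. Conclusions

The number of sweeps needed for a two-block convex problem is controlled by the alternating martingale transform of the underlying norm. The $O(1/k^2)$ rate extends to every UMD geometry, including those in which gradient methods cannot attain it. On large $\ell_r$-sums and for messages of subexponential length, our Lipschitz bound is optimal up to an absolute factor.

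Two questions remain. The smooth upper and lower bounds differ by the smoothness constant $S$ of the squared norm, so in $\ell_r$, $r\ge2$, the optimal constant is only known to lie between orders $r$ and $r^2$. Also, a practical method for the spectral norm would require efficiently computable potentials. The results here are theoretical, and we make no claim about running time.
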